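# Decoding Rewards from a Deadline: Inverse Game Theory without Features

Claude

*Autonomous unpublished manuscript*

## Abstract

One quantal response equilibrium of an $m\times n$ zero-sum game imposes $m+n-2$ equations on $mn$ payoffs. Reward recovery in games has therefore relied on known features, on rank conditions assumed of the unknown equilibrium, or on data from several environments. We show that a deadline can replace all three when the reward does not change over time.

For every transition kernel under which actions matter, we prove that the equilibrium strategies at different states and steps are algebraically independent functions of the reward. For almost every reward, equilibrium play thus meets every rank condition that freely chosen strategies could meet. Under an explicit spanning condition on the kernel, a single equilibrium then determines the entire reward, up to one additive constant, exactly when the horizon is at least $\min\{m,n\}$. If the players' interaction has rank $\rho$ with unknown factors, the threshold is $\rho+1$.

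We give a closed-form estimator with error $\mathcal O(T^{-1/2})$, and show that mixing games require exponentially many episodes in $\rho$. Identification extends to every logit equilibrium of almost every general-sum game.

## 1 Introduction

Inverse game theory asks which rewards explain observed strategic behavior. Liao et al. (2026) study this question for finite-horizon zero-sum Markov games with entropy regularization. They assume that rewards are linear in known features. They show that the parameters are identifiable exactly when certain matrices built from the quantal response equilibrium (QRE) have full rank.

Two difficulties remain. (i) With $S$ states, each step supplies $S(m+n-2)$ equations for $Smn$ payoffs, so most of the reward must be specified in advance through the features. (ii) The rank condition concerns the equilibrium, which depends on the unknown reward. It does not say which games are identifiable.

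In their model each step has its own reward, and a long horizon adds rank conditions that may fail. Their Markov game experiment, however, uses the same reward at every step. Suppose that the analyst knows this. Strategies change as the deadline approaches, so each step probes the same payoffs in a new direction.

The obstacle is that nobody chooses these directions. They solve a nonlinear recursion driven by the reward being sought, and with two states they all lie on a curve. We prove that they are nevertheless as good for identification as the best possible experiment.

### 1.1 Motivating Applications

**Markets with a closing date.** Sellers of seats or seasonal goods face stable margins and a known end of season. Our results recover their payoffs without a parametric profit model or an external cost shifter.

**Security and timed contests.** A defender needs the payoffs of strategy pairs that do not occur in equilibrium. Recovering the whole payoff table makes such counterfactuals available without experimenting on the opponent.

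### 1.2 Major Contributions

- **Algebraic independence.** Equilibrium strategies obey no polynomial identity except that probabilities sum to one (Theorem 2.2). This turns rank conditions on the equilibrium into conditions on the kernel alone.
- **The exact horizon.** Rewards of interaction rank $\rho$ are generically identifiable exactly when $H\ge\rho+1$ (Theorem 2.5). We also characterize the time-invariant kernels that permit identification up to potential shaping (Theorem 2.7).
- **Estimation and its limits.** We give a closed-form estimator with a finite-sample guarantee, and a lower bound for every mixing game (Theorems 3.2 and 3.3).
- **General-sum games.** Identification extends to any number of players and holds at all equilibria simultaneously (Theorem 4.1).

### 1.3 Related Work

**Inverse Game Theory.** Ling et al. (2018) fit parametric zero-sum games to QRE play. Virk et al. (2025) extend the linear framework of Liao et al. to an unknown temperature. Freihaut and Ramponi (2025) and Barbara et al. (2026) study feasible reward sets. Bergerault et al. (2026) show that a fixed policy pair can be insufficient in a static game, and use active interaction instead.

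**Time-Invariant Rewards.** The idea of exploiting time invariance is not ours. For one agent, Kim et al. (2021) and Cao et al. (2021) characterize finite-horizon identifiability; see also Bajari et al. (2016). There the only ambiguity is shaping (Ng et al., 1999), and the identifying linear system has coefficients that do not depend on the policy. In games, a further $S(m-1)(n-1)$ directions are hidden at each step, and the coefficients are equilibrium objects.

**Econometrics of Dynamic Games.** Identification usually rests on exclusion restrictions and assumed rank conditions (Pesendorfer and Schmidt-Dengler, 2008). Arcidiacono and Miller (2020) also consider stability of payoffs over time. The closest recent work is Liu and Lin (2026), who treat rival policies in infinite-horizon games as given environments. For unrestricted payoffs they need two kernels and $\lceil (Sn-1)/(S-1)\rceil$ rival policies. They also show that clustered policies identify weakly, a mechanism that reappears in Theorem 3.3. We know of no earlier proof that one equilibrium generates the required variation by itself.

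**Paper Organization.** Section 2 treats identification in zero-sum games, Section 3 estimation, and Section 4 general-sum games. Section 5 concludes, and the appendices contain the longer proofs.

**Notations.** We write $\mathbf 1$ for the all-ones vector and $\mathcal H$ for Shannon entropy. For an array, $\|\cdot\|_\infty$ is its largest absolute entry and $\operatorname{osc}$ is its largest entry minus its smallest. Logarithms act entrywise. The symbols $\lesssim$ and $\mathcal O$ hide universal constants in finite-sample bounds.

## 2 Entropy-Regularized Zero-Sum Markov Games

### 2.1 Problem Formulation

There are $S$ states, and the players have $m,n\ge2$ actions. The reward $r(s)\in\mathbb R^{m\times n}$ is the same at every step, and the discount factor is $\gamma\in(0,1]$. Play depends on the regularization parameter $\eta$ only through $\eta r$, so we set $\eta=1$.

We index steps by the number $k\in\{1,\dots,H\}$ of moves remaining. The kernels $P_k(\cdot\mid s,a,b)$ may depend on $k$. For $V\in\mathbb R^S$, let $(P_kV)(s)$ be the $m\times n$ matrix of expected next-state values. Starting from $V_0=0$, define

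$$
Q_k(s)=r(s)+\gamma(P_kV_{k-1})(s),\qquad V_k(s)=\max_\mu\min_\nu\ \mu^\top Q_k(s)\nu+\mathcal H(\mu)-\mathcal H(\nu). \tag{1}
$$

The unique saddle points $(\mu_k(s),\nu_k(s))$ form the QRE, denoted $p(r)$. For any matrix $Q$, the saddle point and value are characterized by

$$
Q\nu=\log\mu+(V+\mathcal H(\nu))\mathbf 1,\qquad Q^\top\mu=-\log\nu+(V-\mathcal H(\mu))\mathbf 1. \tag{2}
$$

In this section the kernels and the QRE are known. A reward is *feasible* if its QRE is $p(r)$. By (2), $r+\Delta$ is feasible if and only if there are $W_1,\dots,W_H\in\mathbb R^S$, with $W_0=0$, such that for all $k,s$,

$$
\begin{gathered}
E_k(s)\nu_k(s)=0,\qquad E_k(s)^\top\mu_k(s)=0,\\
\text{where } E_k(s)=\Delta(s)+\gamma(P_kW_{k-1})(s)-W_k(s)\mathbf 1\mathbf 1^\top .
\end{gathered}\tag{3}
$$

Here $\Delta$ determines $W$ linearly. System (3) makes sense for any strategy profile $p$, and we denote its space of solutions $\Delta$ by $\mathcal N(p)$. This space always contains the constants.

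In Sections 2 and 3, a property holds for *almost every* reward in a class if it holds outside the zero set of an analytic function that does not vanish identically on that class. The kernel is always fixed.

### 2.2 Algebraic Independence of Equilibrium Play

**Assumption 2.1 (Actions matter).** For every $k\ge2$ and every $s$, the distribution $P_k(\cdot\mid s,a,b)$ is not the same for all $(a,b)$.

This forces $S\ge2$. It allows one player to have no influence on the state.

**Theorem 2.2 (Algebraic independence).** *Under Assumption 2.1, the following real-analytic functions of $r\in\mathbb R^{Smn}$ are algebraically independent over $\mathbb R$:*

$$
r(s,a,b),\qquad V_k(s),\qquad \mu_k(a\mid s)\ \ (a\ge2),\qquad \nu_k(b\mid s)\ \ (b\ge2),
$$

*where all remaining indices are unrestricted. Hence any nonzero polynomial in these quantities is nonzero for almost every $r$.*

*Proof.* Deferred to Appendix A.

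For large $H$, equilibria form a set of very small dimension among all strategy profiles. The theorem says that no algebraic hypersurface contains this set.

**Corollary 2.3 (Equilibrium matches the best experiment).** *Under Assumption 2.1, for almost every $r$,*

$$\dim\mathcal N(p(r))=\min_p\dim\mathcal N(p),$$

*where the minimum is over all strategy profiles, including pure ones.*

*Proof.* The coefficients of (3) are polynomials in $p$. Take a largest nonzero minor at a minimizing profile and apply Theorem 2.2 to it. ∎

### 2.3 Strong Identifiability

For $1\le\rho\le\min\{m,n\}-1$, let $\mathcal R_\rho$ consist of the rewards

$$
r(s)=x_s\mathbf 1^\top+\mathbf 1y_s^\top+U_sZ_s^\top,\qquad U_s\in\mathbb R^{m\times\rho},\ Z_s\in\mathbb R^{n\times\rho}.
$$

We say that they have *interaction rank* at most $\rho$. All factors are unknown. For $\rho=\min\{m,n\}-1$, this class contains every reward.

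**Assumption 2.4 (Spanning).** One can choose two action pairs at each state so that the $S$ differences $P_2(\cdot\mid s,a_s,b_s)-P_2(\cdot\mid s,a'_s,b'_s)$ span $\mathbf 1^\perp\subset\mathbb R^S$.

For $S\ge2$, both assumptions hold for Lebesgue-almost every kernel. They also hold for deterministic dynamics on a strongly connected graph with a self-loop at each state: compare the loops with the edges of a spanning in-tree.

**Theorem 2.5 (Exact horizon for strong identifiability).**

1. *Under Assumptions 2.1 and 2.4, if $H\ge\rho+1$, then for almost every $r\in\mathcal R_\rho$ the feasible rewards in $\mathcal R_\rho$ are exactly $r+c$, $c\in\mathbb R$. Only the last $\rho+1$ steps need to be observed.*
2. *If, in addition, the kernel is time-invariant and the last three steps are observed, then $\gamma$ is identified together with $r$.*
3. *If $H\le\rho$, then for every kernel and every $r\in\mathcal R_\rho$, the feasible rewards in $\mathcal R_\rho$ include a line through $r$ in a nonconstant direction.*

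*In particular, the threshold for unrestricted rewards is $H=\min\{m,n\}$.*

*Proof.* Deferred to Appendix B.1.

For example, take two states, and let the transition law depend only on whether the first player uses action 1. The deadline then moves each stage game in a single direction. Yet all $2mn$ payoffs are identified up to one constant.

The choice of regularizer matters here. Replace $\mathcal H$ by $-\frac12\|\cdot\|^2$, and take $\gamma<1$ and small rewards. The equilibria are then interior and affine in the continuation value, so each player's strategies at a state lie on a line. For $m,n\ge3$, some perturbation $xy^\top$ is invisible at every horizon.

### 2.4 Partial Identifiability

Below the threshold, we can say exactly what remains unknown.

**Proposition 2.6 (Dimension of the feasible set).** *Under Assumptions 2.1 and 2.4, let $H\ge2$. For almost every unrestricted $r$, the feasible set has dimension*

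$$1+S\,(m-H)_+\,(n-H)_+ .$$

*After a constant shift, every feasible reward has the same value functions as $r$.*

*Proof.* Deferred to Appendix B.2.

Without Assumption 2.4, the natural target is identification up to a *shaping term* $w(s)-\gamma(Pw)(s,a,b)$. Such terms preserve the equilibria of the infinite-horizon game at every temperature, including its Nash equilibria.

**Theorem 2.7 (Characterization of kernels).** *Let $P$ be time-invariant and $\gamma<1$.*

1. *If Assumption 2.1 holds and $H\ge\min\{m,n\}+S^2+S$, then for almost every $r$, every feasible reward differs from $r$ by a shaping term.*
2. *If Assumption 2.1 fails, this conclusion fails for every $r$ and every $H$.*

*Proof.* Deferred to Appendix B.3.

## 3 Learning Reward Functions from Actions

### 3.1 Reconstruction by Cross-Play

The key step is to evaluate one player's strategy from one step against the other's strategy from another step. The following identity is a form of the standard KL expression for regularized suboptimality (see Cen et al., 2021).

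**Lemma 3.1 (Cross-play).** *Let matrices $Q,Q'$ have saddle points $(\mu,\nu),(\mu',\nu')$ and values $V,V'$. Then*

$$V'-V=\mu^\top(Q'-Q)\nu'+\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\nu'\|\nu).$$

*Proof.* Multiply the first equation of (2) for $Q'$ by $\mu^\top$, multiply the second equation for $Q$ by $\nu'^\top$, and subtract. ∎

Let $P_k^{j,l}$ be the $S\times S$ transition matrix of $P_k$ under $(\mu_j,\nu_l)$. Define $\kappa_{j,l}=\mathrm{KL}(\mu_j\|\mu_l)+\mathrm{KL}(\nu_l\|\nu_j)$ state by state, and let $G_k=P_k^{k,1}-P_k^{1,k}$. Applying the lemma to $Q_1$ and $Q_k$ in both orders gives

$$
\gamma G_kV_{k-1}=\kappa_{1,k}+\kappa_{k,1}, \tag{4}
$$

$$
V_k=V_1+\gamma P_k^{1,k}V_{k-1}+\kappa_{1,k}. \tag{5}
$$

The reward has cancelled from both equations. If $G_2$ has rank $S-1$, then (4) determines $V_1$ up to a constant, and (5) determines the other values.

Now fix a state and omit it from the notation. By (2), the values determine

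$$
\begin{aligned}
f_k&:=r\nu_k=\log\mu_k+(V_k+\mathcal H(\nu_k))\mathbf 1-\gamma(P_kV_{k-1})\nu_k,\\
g_k&:=r^\top\mu_k=-\log\nu_k+(V_k-\mathcal H(\mu_k))\mathbf 1-\gamma(P_kV_{k-1})^\top\mu_k.
\end{aligned}\tag{6}
$$

Let $M,N,Y,Y'$ have columns $\mu_k-\mu_1$, $\nu_k-\nu_1$, $f_k-f_1$ and $g_k-g_1$, respectively, for $k=2,\dots,\rho+1$. Put $\Gamma=M^\top Y=M^\top rN$. If $r\in\mathcal R_\rho$ and $\Gamma$ is invertible, then

$$
r=f_1\mathbf 1^\top+\mathbf 1g_1^\top-(\mu_1^\top f_1)\mathbf 1\mathbf 1^\top+(I-\mathbf 1\mu_1^\top)\,Y\Gamma^{-1}Y'^\top(I-\nu_1\mathbf 1^\top). \tag{7}
$$

This is the standard formula for recovering a low-rank matrix from two-sided sketches. To verify it, let $A=(I-\mathbf 1\mu_1^\top)r(I-\nu_1\mathbf 1^\top)$. This matrix has rank at most $\rho$, and $M^\top AN=\Gamma$. So $A$ and $AN$ have the same column space, and $A=AN\Gamma^{-1}M^\top A$. Expanding gives (7).

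**Algorithm 1 (Learning the reward from the last $\rho+1$ steps).**

*Input:* $T$ independent episodes, $\rho$ and $\gamma$.

1. Estimate the strategies and kernels by empirical frequencies.
2. Set $\widehat V_1=\gamma^{-1}\widehat G_2^\dagger(\widehat\kappa_{1,2}+\widehat\kappa_{2,1})$.
3. Compute $\widehat V_k$ from (5), and $\widehat f_k,\widehat g_k$ from (6).
4. Return $\widehat r$ from (7), using $\widehat\Gamma=\widehat M^\top\widehat Y$.

### 3.2 Theoretical Guarantees

Shift $r$ by a constant so that $\mathbf 1^\top V_1=0$. Over the last $\rho+1$ steps, let $\xi$ be the smallest probability of a triple $(s,a,b)$, and let $B\ge1$ bound $|r|$, $|V_k|$, $|\log\mu_k|$ and $|\log\nu_k|$. Using singular values, define

$$\sigma=\min\Big\{1,\ \sigma_{S-1}(G_2),\ \min_s\sigma_\rho(\Gamma(s))\Big\}.$$

Under Assumptions 2.1 and 2.4, Lemma B.1 shows that $\sigma>0$ for almost every $r\in\mathcal R_\rho$.

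**Theorem 3.2 (Finite-sample error).** *Let $r\in\mathcal R_\rho$, $\sigma,\xi>0$ and $\delta\in(0,1)$. There is a universal constant $C$ such that, whenever the right side is at most one, with probability at least $1-\delta$,*

$$
\|\widehat r-r\|_\infty\le \frac{C\rho^3B^3}{\gamma\sigma^3}\sqrt{\frac{S\,(S+\log(\rho Smn/\delta))}{\xi T}} .
$$

*Proof.* Deferred to Appendix C.1.

The conditioning can be poor. In a mixing game the effect of the deadline fades geometrically, and no estimator can compensate.

**Theorem 3.3 (Lower bound in mixing games).** *Let $P$ be time-invariant, let $H\ge\rho+1$, and suppose that*

$$\lambda=\gamma\max\mathrm{TV}\big(P(\cdot\mid s,a,b),P(\cdot\mid s',a',b')\big)\in(0,1).$$

*Take any $r\in\mathcal R_\rho$ with $\operatorname{osc}(r)\le R$, and any $\tau>0$. There is $r'\in\mathcal R_\rho$ with $\|r'-r\|_\infty=\tau$ and the following property. Any estimator that has error at most $\tau/4$, up to a constant, with probability at least $3/4$ under both rewards needs*

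$$T\ge\frac{(1-\lambda)^2}{36H^3R^2\tau^2}\,\lambda^{-2\rho}.$$

*Proof.* Deferred to Appendix C.2.

Thus the exponent $1/2$ in $T$ is optimal. In mixing games, recovery is practical only when the interaction rank is small. This is automatic if either player has few actions.

## 4 General-Sum Markov Games

Consider two or more players. Player $i$ has $m_i\ge2$ actions, faces $n_i=\prod_{l\ne i}m_l$ rival action profiles, and has a time-invariant reward $r^i(s)\in\mathbb R^{m_i\times n_i}$. Each player now receives only their own entropy bonus. A *logit equilibrium* is a solution of

$$
\log\pi^i_k(s)=\big(r^i(s)+\gamma(P_kV^i_{k-1})(s)\big)\,\pi_k^{-i}(s)-V_k^i(s)\mathbf 1,\qquad V_0^i=0, \tag{8}
$$

where $\pi^{-i}_k(s)$ is the product of the rivals' strategies. There may be many equilibria. Assumption 2.1 now refers to joint actions.

Player $i$ *has control* if, for each $k\ge2$, there are rival product strategies $q(s)$ such that the vectors

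$$P_k(\cdot\mid s,a,q(s))-P_k(\cdot\mid s,a',q(s)),$$

over all states $s$ and own actions $a,a'$, span $\mathbf 1^\perp$.

**Theorem 4.1 (Identifiability at every equilibrium).** *Suppose that Assumption 2.1 holds.*

1. *Fix a polynomial in the strategies that is not identically zero on strategy profiles. For Lebesgue-almost every $(r^i)_i$, it is nonzero at every logit equilibrium.*
2. *If player $i$ has control and $H\ge3n_i$, then for Lebesgue-almost every $(r^l)_l$, every logit equilibrium determines $r^i$ up to one constant.*
3. *If $H\le n_i$, no equilibrium determines $r^i$ up to one constant.*

*Proof.* Deferred to Appendix D.

## 5 Conclusion

With a deadline and a time-invariant reward, equilibrium play supplies all the variation that identification requires. In zero-sum games, the necessary horizon is one more than the interaction rank.

The results have three limits. They exclude a null set of rewards, as they must, since a constant reward produces no variation. The sample bounds do not determine the exact growth in $\rho$. The general-sum horizon is determined only within a factor of three.

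## Appendix A: Proof of Algebraic Independence

### A.1 The Ax–Schanuel Theorem

We work in the fraction field of real-analytic functions of $r$ on a connected open subset of $\mathbb R^D$.

**Lemma A.1 (Ax, 1971, Theorem 3).** *Let $y_1,\dots,y_q$ be analytic functions, no nontrivial rational linear combination of which is constant. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge q+\operatorname{rank}(\partial y/\partial r).$$

We use the consequence

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(r,y,e^y)\ge q+D. \tag{9}
$$

To obtain it, adjoin $D-\operatorname{rank}(\partial y/\partial r)$ coordinates whose gradients complete those of $y$ to a spanning set. Each is transcendental over the preceding field, because an algebraic element has its gradient in the span of the generators' gradients.

### A.2 Proof of Theorem 2.2

On the tangent space of the two simplices, the Jacobian of the saddle-point equations is a positive definite matrix plus a skew-symmetric one. It is invertible, so all equilibrium quantities are analytic in $r$.

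Call a pair $(k,s)$ a *node*, and order the nodes by increasing $k$, breaking ties arbitrarily. In this proof, the subscript $j$ denotes a node. With $\alpha_j=V_j+\mathcal H(\nu_j)$, equation (2) becomes

$$
\log\mu_j=Q_j\nu_j-\alpha_j\mathbf 1,\qquad \log\nu_j=-Q_j^\top\mu_j+(V_j+\mu_j^\top Q_j\nu_j-\alpha_j)\mathbf 1. \tag{10}
$$

Attach $m+n$ functions to each node: $V_j$, $\alpha_j$, and the $m+n-2$ *free probabilities* of actions other than the first. We prove by induction that these functions and the $D=Smn$ entries of $r$ are algebraically independent.

Assume this for an initial segment of *old* nodes, possibly empty. Let $\mathbb K$ be the field generated over $\mathbb R$ by the old probabilities. Let $\mathbb F$ be generated over $\mathbb K$ by the *additive variables*, namely $r$ and the old $V_j,\alpha_j$. If there are $q$ old probabilities in total, then $\operatorname{trdeg}_{\mathbb R}\mathbb F=D+q$.

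By (10), the $q$ old log-probabilities lie in $\mathbb F$. The old probabilities are pairwise nonproportional polynomials of degree one in the free ones. By unique factorization, their logarithms are rationally independent modulo constants.

Let the next node be $(k,s)$, with matrix $Q$ and strategies $\mu,\nu$. For rational vectors $c\in\mathbb Q^m$ and $e\in\mathbb Q^n$, each summing to zero, define

$$
\ell(c,e)=c^\top\log\mu+e^\top\log\nu=\langle Q,\ c\nu^\top-\mu e^\top\rangle\in\mathbb F(\mu,\nu).
$$

Let $\Lambda$ be the rational space of pairs for which $\ell(c,e)$ is a constant plus a rational combination of old log-probabilities. Put $t=m+n-2-\dim\Lambda$. Steps 1–5 show that $\Lambda=0$.

**Step 1: Counting transcendence degrees.** Choose $t$ integer pairs forming a basis modulo $\Lambda$, and let $\ell_1,\dots,\ell_t$ be the corresponding functions. Apply (9) to these functions together with the old log-probabilities. This gives $\operatorname{trdeg}(\mathbb F(\mu,\nu)/\mathbb F)\ge t$.

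Conversely, each ratio $\mu(a)/\mu(a')$ or $\nu(b)/\nu(b')$ has a positive integer power in $\mathbb K(e^{\ell_1},\dots,e^{\ell_t})$. Hence $\mathbb K(\mu,\nu)$ is algebraic over that field, and

$$
t\le\operatorname{trdeg}(\mathbb F(\mu,\nu)/\mathbb F)\le\operatorname{trdeg}(\mathbb K(\mu,\nu)/\mathbb K)\le t .
$$

Equality has two consequences.

- **(a)** The additive variables remain algebraically independent over $\mathbb K(\mu,\nu)$.
- **(b)** If $\nu$ has entries in $\mathbb K$, then every $(0,e)$ belongs to $\Lambda$. Otherwise we could choose $\ell_1$ with $e^{\ell_1}\in\mathbb K$, lowering the upper bound to $t-1$. The same holds for $\mu$ and $(c,0)$.

**Step 2: Comparing coefficients.** Let $(c,e)\in\Lambda$, and take any representation

$$\ell(c,e)=\sum_j\big(c_j^\top\log\mu_j+e_j^\top\log\nu_j\big)+\text{const}.$$

Set $\omega_j=\mathbf 1^\top e_j$ and $X_j=c_j\nu_j^\top-\mu_je_j^\top+\omega_j\mu_j\nu_j^\top$. By (10),

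$$
\langle Q,c\nu^\top-\mu e^\top\rangle=\sum_j\Big[\langle Q_j,X_j\rangle+\omega_jV_j-(\mathbf 1^\top c_j+\omega_j)\alpha_j\Big]+\text{const}.
$$

By (1), both sides are affine in the additive variables, so (a) lets us compare coefficients. Those of $\alpha_j$ give $\mathbf 1^\top c_j=-\omega_j$. Those of $r(s)$ give

$$
c\nu^\top-\mu e^\top=\sum_{j\in J}X_j, \tag{11}
$$

where $J$ is the set of old nodes with state $s$. Since $X_j\mathbf 1=c_j$ and $X_j^\top\mathbf 1=-e_j$, row and column sums in (11) yield

$$
\sum_{j\in J}c_j=c,\qquad \sum_{j\in J}e_j=e,\qquad\sum_{j\in J}\omega_j=0. \tag{12}
$$

**Step 3: One relation forces all relations.** Suppose that $\Lambda$ contains $(c,e)\neq0$. We show that $t=0$.

If $e=0$, then (11) puts $\nu$ in $\mathbb K^n$. By (b), $\Lambda$ contains every $(0,e')$, and (11) then puts $\mu$ in $\mathbb K^m$. So $t=0$. The case $c=0$ is symmetric.

Now let $c,e\ne0$, and suppose that $t>0$. Then $\mathbb K(\mu,\nu)$ has a nonzero derivation $\partial$ vanishing on $\mathbb K$. Differentiating (11) gives $c(\partial\nu)^\top=(\partial\mu)e^\top$. Thus $(\partial\mu,\partial\nu)=\chi\,(c,e)$ for some $\chi\ne0$.

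A positive integer power of $e^{\ell(c,e)}$ is both a Laurent monomial in $\mu,\nu$ and an element of $\mathbb K$. Its logarithmic derivative therefore gives

$$
\chi\Big(\sum_a\frac{c(a)^2}{\mu(a)}+\sum_b\frac{e(b)^2}{\nu(b)}\Big)=0 .
$$

The bracket is a strictly positive function, a contradiction.

**Step 4: The new strategy is an old one.** Still assuming $\Lambda\ne0$, we now know that $\Lambda$ contains all pairs. Applying (11) to a nonzero $(0,e)$ expresses each $\mu(a)$ as a polynomial in the free probabilities of nodes in $J$. By (12), substituting a common pair $(x,y)$ for all $(\mu_j,\nu_j)$, $j\in J$, turns this polynomial into $x(a)$.

A power of each ratio $\mu(a)/\mu(a')$ is a constant times a Laurent monomial in old probabilities. So an irreducible factor of $\mu(a)$ that is not proportional to an old probability would divide every $\mu(a')$. It would then divide their sum, which is 1.

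Hence $\mu(a)$ is a constant times a product of probabilities from nodes in $J$. The substitution above forces this product to be a single factor, with $\mu(a)=\mu_{j(a)}(a)$.

The polynomial identity $\sum_a\mu_{j(a)}(a)=1$ forces all $j(a)$ to coincide. Otherwise, let each node $j$ put all its mass on an action $a$ with $j(a)\ne j$, and the sum becomes zero. Therefore $\mu=\mu_j$ for some $j\in J$.

**Step 5: Contradiction with Assumption 2.1.** We now have $\ell(c,0)=c^\top\log\mu_j$. For this representation, (11) reads $c\nu^\top=c\nu_j^\top$, so $\nu=\nu_j$. By (2), for all $c,e$ summing to zero,

$$c^\top(Q-Q_j)\nu_j=0,\qquad \mu_j^\top(Q-Q_j)e=0.$$

The node $j$ is $(k',s)$ with $k'<k$, so the variables $V_{k-1}(s')$ do not occur in $Q_j$. Their coefficients in $Q$ are $\gamma C_{s'}$, where $C_{s'}=P_k(s'\mid s,\cdot,\cdot)$. Hence $c^\top C_{s'}\nu_j=0$ and $\mu_j^\top C_{s'}e=0$.

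The entries of $\nu_j$ are linearly independent over $\mathbb R$, as are those of $\mu_j$. It follows that $c^\top C_{s'}=0$ and $C_{s'}e=0$. Thus every $C_{s'}$ is a constant matrix, contrary to Assumption 2.1. This proves $\Lambda=0$.

**Step 6: Closing the induction.** Since $t=m+n-2$, the new free probabilities are algebraically independent over $\mathbb F$. By unique factorization, all $q+m+n$ log-probabilities are rationally independent modulo constants.

By (10), they lie in $\mathbb F(\mu,\nu,V,\alpha)$, where $V,\alpha$ belong to the new node. By (9), this field has transcendence degree at least $D+q+m+n$. That is the number of its listed generators, so they are algebraically independent. ∎

## Appendix B: Proof of Identifiability in Zero-Sum Games

### B.1 Proof of Theorem 2.5

**Lemma B.1.** *Under the hypotheses of part 1, for almost every $r\in\mathcal R_\rho$, the matrix $G_2$ has rank $S-1$ and every $\Gamma(s)$ is invertible. Under those of part 2, also $G_3$ has rank $S-1$ and $V_2-V_1$ is nonconstant.*

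*Proof.* Each property is the nonvanishing of an analytic function, namely a sum of squares of minors or of differences. It suffices to find one reward in $\mathcal R_\rho$ with all these properties.

*Square games.* Suppose that $m=n=\rho+1$, so that $\mathcal R_\rho$ is unrestricted. Each property is the nonvanishing of a polynomial in the quantities of Theorem 2.2. We check that these polynomials are nonzero.

- For $G_k$, take the pure strategies $(\mu_k,\nu_1)=(a_s,b_s)$ and $(\mu_1,\nu_k)=(a_s',b_s')$. The rows of $G_k$ become the vectors in Assumption 2.4.
- For $\Gamma(s)$, let both players use action $k$ at step $k$, and take $r(s)=\operatorname{diag}(0,1,\dots,1)$. Then $\Gamma(s)=I$.
- The entries of $V_1$ and $V_2$ are themselves independent variables.

Theorem 2.2 gives the claim.

*General games.* At each state, take the two action pairs in Assumption 2.4. If their transition laws coincide, Assumption 2.1 lets us replace one pair so that they differ, without losing the spanning property. For each $k=3,\dots,\rho+1$, add a pair whose law under $P_k$ differs from that of the first pair.

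These pairs fit in a block $\mathcal A_s\times\mathcal B_s$ with $\rho+1$ actions per player. The game restricted to these blocks satisfies both assumptions at the relevant steps. By the square case, it has a reward $r^0$ with the desired properties.

Extend $r^0$ to $\bar r\in\mathcal R_\rho$ by duplicating rows and columns, and define

$$
r^L(s,a,b)=\bar r(s,a,b)-L\,\mathbb I\{a\notin\mathcal A_s\}+L\,\mathbb I\{b\notin\mathcal B_s\}.
$$

Then $r^L\in\mathcal R_\rho$. We claim that its strategies and values converge to those of the restricted game as $L\to\infty$.

Suppose that the values at step $k-1$ converge. The opponent's penalty cancels from each player's logits, so actions outside the block have probability at most a constant times $e^{-L}$. Every limit point solves the restricted equilibrium equations, whose solution is unique. The penalties contribute at most a constant times $Le^{-L}$ to the value. This proves the claim by induction.

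The columns of $M$ and $N$ sum to zero, so $M^\top r^LN=M^\top\bar rN$. Hence $\Gamma$, $G_k$ and $V_2-V_1$ converge to their restricted counterparts. A sufficiently large $L$ works. ∎

**Part 1.** Let $r$ be as in Lemma B.1, and let $r'\in\mathcal R_\rho$ have the same strategies in the last $\rho+1$ steps. By (4), $V_1'-V_1$ lies in $\ker G_2=\mathbb R\mathbf 1$. Shift $r'$ by a constant so that $V_1'=V_1$. Then (5) and (6) give the same values and the same $f_k,g_k$ for both rewards. They have the same invertible $\Gamma$, so (7) gives $r'=r$.

**Part 2.** Let $(r',\gamma')$ generate the same strategies, and write $\equiv$ for equality modulo constant vectors. By (4), $\gamma'V_1'\equiv\gamma V_1$ and $\gamma'V_2'\equiv\gamma V_2$. By (5), $V_2'-V_1'\equiv V_2-V_1$. Therefore $(\gamma'-\gamma)(V_2-V_1)\equiv0$, which gives $\gamma'=\gamma$. Part 1 now applies.

**Part 3.** Fix a state $s$. After changing the factors if necessary, $[\mathbf 1,U_s]$ has rank $\rho+1$. Its column space contains a vector $x\ne0$ orthogonal to $\mu_k(s)$ for all $k\le\min\{H,\rho\}$. Since $n>\rho$, there is also $y\ne0$ orthogonal to the corresponding $\nu_k(s)$.

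Let $\Delta$ equal $xy^\top$ at $s$ and zero elsewhere. Then $r+\tau\Delta\in\mathcal R_\rho$ for every $\tau$. If $H\le\rho$, then (3) holds with $W=0$. Finally, $x$ is orthogonal to a positive vector, so it has entries of both signs and $\Delta$ is nonconstant. ∎

### B.2 Proof of Proposition 2.6

The pure strategies used for $G_2$ in Lemma B.1, together with Theorem 2.2, show that $G_2$ has rank $S-1$ for almost every $r$. By (4) and (5), every feasible reward has the same values as $r$ after a constant shift.

System (3) then reduces to $\Delta(s)\nu_k(s)=0$ and $\Delta(s)^\top\mu_k(s)=0$. By Theorem 2.2, for almost every $r$ the two players' strategies at $s$ span spaces of dimensions $\min\{H,m\}$ and $\min\{H,n\}$. Each state thus contributes $(m-H)_+(n-H)_+$ dimensions, and the shift contributes one more. ∎

### B.3 Proof of Theorem 2.7

**Part 1.** Let $\mathbb K_k$ be the field generated over $\mathbb R$ by the strategies at steps $1,\dots,k$, viewed as functions of $r$. Let $\mathcal N_k$ be the space of solutions over $\mathbb K_H$ of the equations (3) for these steps. It has a basis with entries in $\mathbb K_k$.

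Subtracting $\mu_1^\top E_1\nu_k=0$ from $\mu_1^\top E_k\nu_k=0$ gives

$$W_k=W_1+\gamma P^{1,k}W_{k-1}.$$

Thus $W_1=0$ implies $W=0$. After $\min\{m,n\}$ steps, one player's strategies span the whole space by Theorem 2.2, so $W=0$ implies $\Delta=0$. Consequently $1\le\dim\mathcal N_k\le S$ for $k\ge\min\{m,n\}$.

Call step $k$ *quiet* if $\mathcal N_k=\mathcal N_{k-1}$. Of the next $S^2+S$ steps, at most $S-1$ are not quiet. Hence some $S+1$ consecutive steps $k,\dots,k+S$ are quiet.

At a quiet step $j$, take a basis vector $\Delta$ with entries in $\mathbb K_{j-1}$. The matrix $C=\Delta(s)+\gamma(PW_{j-1})(s)$ has entries in that field. For rational $c,e$ summing to zero, it satisfies $c^\top C\nu_j=0=\mu_j^\top Ce$. By Theorem 2.2, the entries of each new strategy are linearly independent over $\mathbb K_{j-1}$. So $C$ is a constant matrix and $E_j=0$.

By linearity, every $\Delta\in\mathcal N_H$ therefore satisfies

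$$\Delta=W_j-\gamma PW_{j-1},\qquad j=k,\dots,k+S.$$

Put $u_j=W_j-W_{j-1}$. Subtracting consecutive equations gives $\gamma(Pu_j)(s,a,b)=u_{j+1}(s)$ for all actions and $k\le j<k+S$.

Let $P^\circ$ be the transition matrix under the action pair $(1,1)$, and set $u=(I-\gamma P^\circ)^{-1}u_k$. By the Cayley–Hamilton theorem, $u$ is a linear combination of $u_k,\dots,u_{k+S-1}$. So $Pu$ does not depend on actions, and $u-\gamma Pu=u_k$. It follows that $\Delta=w-\gamma Pw$ with $w=W_{k-1}+u$.

Each real linear functional that vanishes on shaping terms is thus a $\mathbb K_H$-linear combination of the equations (3). Take a basis of these functionals. The finitely many denominators involved are nonzero for almost every $r$, and evaluating at such an $r$ proves the claim.

**Part 2.** If actions do not affect the transition at $s$, then the strategies at $s$ are the same at every step. Take nonzero $x\perp\mu_1(s)$ and $y\perp\nu_1(s)$. Adding $xy^\top$ at $s$ preserves the QRE. This matrix is nonconstant, whereas every shaping term is constant in $(a,b)$ at $s$. ∎

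## Appendix C: Proof of the Statistical Guarantees

### C.1 Proof of Theorem 3.2

Let $\epsilon=\sqrt{(S+\log(\rho Smn/\delta))/(\xi T)}$. Apply multiplicative Chernoff bounds to the counts of all triples $(s,a,b)$. Conditionally on the counts, apply the usual $\ell_1$ bound for empirical distributions to the transitions.

With probability at least $1-\delta$, all estimated action probabilities then have relative error $\mathcal O(\epsilon)$, and all estimated transition laws have $\ell_1$ error $\mathcal O(\epsilon)$. The entropies and the entries of $\kappa$ have error $\mathcal O(B\epsilon)$. We work on this event. For large $C$, every smallness requirement below follows from the hypothesis.

**Values.** We have $\|\widehat G_2-G_2\|_{\rm op}\lesssim\sqrt S\epsilon$ and $\widehat G_2\mathbf 1=0$. So $\widehat G_2$ has kernel $\mathbb R\mathbf 1$, and $\|\widehat G_2^\dagger\|_{\rm op}\le2/\sigma$. Since $V_1\perp\mathbf 1$,

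$$\gamma(\widehat V_1-V_1)=\widehat G_2^\dagger\big(\widehat\kappa_{1,2}+\widehat\kappa_{2,1}-\gamma\widehat G_2V_1\big).$$

By (4), the bracket has entries $\mathcal O(B\epsilon)$. Hence $\|\widehat V_1-V_1\|_\infty\lesssim\sqrt SB\epsilon/(\gamma\sigma)$.

The matrices in (5) are stochastic, so errors accumulate additively. All entries of $\widehat V_k$, $\widehat f_k$, $\widehat g_k$ and $\widehat\Gamma$ therefore have error $\mathcal O(\epsilon')$, where $\epsilon'=\rho\sqrt SB\epsilon/(\gamma\sigma)$.

**Rewards.** We get $\|\widehat\Gamma-\Gamma\|_{\rm op}\lesssim\rho\epsilon'$. Thus $\|\widehat\Gamma^{-1}\|_{\rm op}\le2/\sigma$ and $\|\widehat\Gamma^{-1}-\Gamma^{-1}\|_{\rm op}\lesssim\rho\epsilon'/\sigma^2$.

Each entry of the last term of (7) has the form $u^\top\Gamma^{-1}v$. The vectors $u,v$ have norm $\mathcal O(\sqrt\rho B)$ and error $\mathcal O(\sqrt\rho\,\epsilon')$. The entry therefore has error $\mathcal O(\rho^2B^2\epsilon'/\sigma^2)$. The other terms of (7) have error $\mathcal O(\epsilon')$. Substituting for $\epsilon'$ gives the bound. ∎

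### C.2 Proof of Theorem 3.3

**Stability.** For matrices $Q,Q'$, let $\mathcal J$ be the sum of the two players' symmetrized KL divergences. Let $d=\|\mu-\mu'\|_1+\|\nu-\nu'\|_1$. Pinsker's inequality and Lemma 3.1, applied in both orders, give

$$
\tfrac12d^2\le\mathcal J=\langle Q'-Q,\ \mu'\nu^\top-\mu\nu'^\top\rangle\le\tfrac12\operatorname{osc}(Q'-Q)\,d .
$$

Therefore

$$
d\le\operatorname{osc}(Q'-Q),\qquad\mathcal J\le\tfrac12\operatorname{osc}(Q'-Q)^2. \tag{13}
$$

**Decay of the deadline effect.** The value of a matrix game is monotone in the matrix and commutes with adding constants. With oscillations taken over all states and actions, this gives $\operatorname{osc}(V_1)\le R$ and

$$\operatorname{osc}(V_{k+1}-V_k)\le\operatorname{osc}(Q_{k+1}-Q_k)\le\lambda\operatorname{osc}(V_k-V_{k-1}).$$

Hence $\operatorname{osc}(Q_k-Q_\rho)\le\zeta:=R\lambda^\rho/(1-\lambda)$ for all $k\ge\rho$.

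**The alternative reward.** Take $s,x,y,\Delta$ from the proof of Theorem 2.5(3), scaled so that $\|x\|_\infty=\|y\|_\infty=1$. Set $r'=r+\tau\Delta$. By orthogonality for $k\le\rho$ and by (13) for $k>\rho$, both $|x^\top\mu_k(s)|$ and $|y^\top\nu_k(s)|$ are at most $\min\{1,\zeta\}$.

Define $x_k=x-(x^\top\mu_k(s))\mathbf 1$ and $y_k=y-(y^\top\nu_k(s))\mathbf 1$. Consider the step-dependent reward that adds $\tau x_ky_k^\top$ to $r(s)$ at step $k$. By (2), it has exactly the strategies and values of $r$. It differs from $r'$ by at most $3\tau\zeta$ entrywise, so its stage matrices differ from those of $r'$ by at most $3H\tau\zeta$.

By (13) and the chain rule, the laws of one episode under $r$ and $r'$ have KL divergence at most $18H^3\tau^2\zeta^2$.

**Testing.** Since $x$ has both signs, $\operatorname{osc}(\Delta)>1$. So $r$ and $r'$ are more than $\tau/2$ apart modulo constants. A successful estimator forces the two data laws to have total variation distance at least $1/2$. Pinsker's inequality gives $18TH^3\tau^2\zeta^2\ge1/2$, as claimed. ∎

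## Appendix D: Proof for General-Sum Games

### D.1 Proof of Theorem 4.1(1)

Consider the triples $(r,\pi,V)$ that satisfy (8) and at which the polynomial vanishes. They form a real-analytic set, which is a countable union of analytic submanifolds (Bierstone and Milman, 1988).

Suppose that its projection to $r$ is not null. By Sard's theorem, the projection from one of these submanifolds is a submersion at some point. We obtain an analytic selection of equilibria on a ball of rewards, along which the polynomial vanishes. It suffices to prove algebraic independence of the free probabilities along any such selection.

We repeat the induction of Appendix A.2, with additive variables $r^i$ and $V_j^i$. Each node again has as many generators as log-probabilities, namely $\sum_im_i$. Relations are tuples $(c^i)_i$ of rational vectors summing to zero. By (8), Steps 1 and 6 apply unchanged.

In Step 2, the coefficients of $r^i(s)$ give

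$$
c^i(\pi^{-i})^\top=\sum_{j\in J}c^i_j(\pi_j^{-i})^\top. \tag{14}
$$

If $c^i\ne0$, one row of (14) expresses $\pi^{-i}$ as a real linear combination of the $\pi_j^{-i}$. Summing entries shows that the combination is affine. Taking marginals, each rival strategy $\pi^l$ is an affine combination of the $\pi^l_j$.

By (b), $\Lambda$ then contains every relation supported on a rival $l$. Applying (14) to $l$ shows that $\pi^i$ is also an affine combination of the $\pi^i_j$. Thus $\Lambda\ne0$ implies $t=0$.

Affine combinations have the substitution property used in Step 4, so that step gives $\pi^1=\pi^1_j$ for some $j\in J$. Applying (14) to this representation gives $\pi^{-1}=\pi_j^{-1}$.

Now compare coefficients of $V^i_{k-1}(s')$, as in Step 5. For every player $i$ and every $c$ summing to zero,

$$c^\top P_k(s'\mid s,\cdot,\cdot)\,\pi_j^{-i}=0.$$

This is a polynomial identity in the rivals' free probabilities, so it holds at pure profiles. No unilateral change of action affects the transition at $(k,s)$. Any two joint actions are connected by unilateral changes, which contradicts Assumption 2.1. ∎

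### D.2 Proof of Theorem 4.1(2) and (3)

Write $q_k=\pi_k^{-i}$. The reward $r^i+\Delta$ is consistent with the same equilibrium if and only if, for some $W$ with $W_0=0$,

$$
\big(\Delta(s)+\gamma(P_kW_{k-1})(s)\big)q_k(s)=W_k(s)\mathbf 1\qquad\text{for all }k,s. \tag{15}
$$

Again $\Delta$ determines $W$. Counting unknowns and equations, the solution space has dimension at least $S(m_in_i-H(m_i-1))$. For $H\le n_i$, this is at least $Sn_i>1$, proving part 3.

For part 2, it suffices to exhibit rival strategies for which (15) forces $\Delta$ to be constant. Part 1, applied to a minor of (15), then gives the result.

Call a rival profile $q=(q(s))_s$ *good* if it satisfies the control condition at every $k\ge2$. Good profiles form a dense open set, since each condition is the nonvanishing of a nonzero polynomial. This set contains a box $\prod_sO_s$, where each $O_s$ is an open set of product distributions.

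Each $O_s$ spans $\mathbb R^{n_i}$, because a multilinear form vanishing on it also vanishes at all pure profiles. Choose a basis $q^1(s),\dots,q^{n_i}(s)$ in $O_s$. Fix a state $s_0$, and let $\tilde q^l$ equal $q^1$ at $s_0$ and $q^l$ elsewhere. All these profiles are good.

Use $q^l,\tilde q^l,\tilde q^l$ at steps $3l-2,\,3l-1,\,3l$. Equation (15) gives two rules.

- If $W_{k-1}$ is constant, then $\Delta(s)q_k(s)=(W_k(s)-\gamma W_{k-1})\mathbf 1$.
- If $k\ge2$, $q_k$ is good, and each $\Delta(s)q_k(s)$ is a multiple of $\mathbf 1$, then $W_{k-1}$ is constant.

Suppose inductively that $W_{3l-3}$ is constant. The first rule gives $\Delta(s)q^l(s)=u_l(s)\mathbf 1$, where $u_l$ differs from $W_{3l-2}$ by a constant. Each $\Delta(s)\tilde q^l(s)$ is now a multiple of $\mathbf 1$, so the second rule makes both $W_{3l-2}$ and $W_{3l-1}$ constant.

The first fact shows that $u_l$ is constant. The second shows that $u_l=u_1$, because $W_{3l-1}$ equals a constant plus $u_1$ at $s_0$, and that constant plus $u_l$ elsewhere. By the first rule, $W_{3l}$ is constant, which continues the induction.

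Thus $\Delta(s)q^l(s)=u_1\mathbf 1$ for every state and every vector of a basis. All entries of $\Delta$ equal $u_1$. ∎
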